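# Accelerated Online Linear Optimization via Tilted Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Perturbed-Leader (FTPL) is the standard way of turning a linear optimization oracle into an online learner. With one oracle call per round, on a set of Gaussian width $\omega\le\sqrt d$, it has regret $O(\sqrt{\omega T})$. We show that this bound can be improved polynomially. By tilting the perturbation against large optimal values, we obtain regret $\tilde O(\sqrt T+(\omega^2T)^{1/3})$ against oblivious adversaries, still with one call and $O(d\log T)$ arithmetic per round. The regret is the optimal $O(\sqrt T)$ for widths up to nearly $T^{1/4}$, in any dimension. For $d=T$ it is $\tilde O(T^{2/3})$, where FTPL and online Frank–Wolfe both give $T^{3/4}$. Finally, when each round allows one batch of parallel calls, we prove that the minimax regret is $\min\{T^{3/4},\sqrt T+(dT)^{1/4}\}$ up to logarithmic factors.

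## 1. Motivation

Many action sets, such as sets of paths or matchings, admit fast linear optimization but no fast projection. Online gradient ascent has regret $O(\sqrt T)$ in every dimension (Zinkevich, 2003), but it projects at each step. Since Kalai & Vempala (2005), a basic question has been how much regret must be added when the learner only has one linear optimization per round.

Two methods give the best published bounds that we know of for general sets. Gaussian FTPL has regret $O(\sqrt{\omega T})$, which is at most $O(d^{1/4}\sqrt T)$ (Abernethy et al., 2014). Online Frank–Wolfe has regret $O(T^{3/4})$ (Hazan & Kale, 2012). The second rate was recently shown to be optimal when the dimension is unrestricted (Sinha, 2026; Weibel et al., 2026; Aggarwal, 2026). As Weibel et al. point out, FTPL escapes this barrier when $d=o(T)$. This leaves open whether the FTPL rate is the right one for linear gains, and whether the barrier begins at $d\approx T$.

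We answer both questions negatively. In FTPL, the noise level alone must make the learner stable, and each unit of noise costs $\omega$ in regret. We obtain stability from a tilt of the noise distribution, whose cost does not involve $\omega$. Samples from the tilted law are expensive, so we prepare a few of them at a frozen parameter and correct them at each round without calling the oracle. Our results are the following, with all proofs deferred to the appendices.

- We introduce the tilted leader and an oracle-efficient sampler for it (Section 3).
- We prove regret $\tilde O(\sqrt T+(\omega^2T)^{1/3})$ with one call per round (Section 4.1). This beats $T^{3/4}$ up to dimension nearly $T^{5/4}$.
- We prove a dimension-dependent lower bound for randomized learners, valid even with parallel calls (Section 4.2).
- We match it with one batch of calls per round, for all convex Lipschitz losses (Section 5).

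| Regret, up to logarithms | $\omega=T^{1/4}$ | $\omega=T^{1/2}$ | $\omega=T^{5/8}$ |
|---|---|---|---|
| Better of FTPL and Frank–Wolfe | $T^{5/8}$ | $T^{3/4}$ | $T^{3/4}$ |
| One call per round (Theorem 4.1) | $T^{1/2}$ | $T^{2/3}$ | $T^{3/4}$ |
| One batch per round (minimax) | $T^{1/2}$ | $T^{1/2}$ | $T^{9/16}$ |

## 2. Perturbed Leaders for Online Linear Optimization

Let $\mathcal K$ be a compact subset of the Euclidean unit ball of $\mathbb R^d$, and let $h(y)=\max_{x\in\mathcal K}\langle y,x\rangle$. The function $h$ is convex and $1$-Lipschitz. The oracle is a Borel map $v$ that returns a maximizer $v(y)$, so it also reveals $h(y)$.

The learner knows $T$ and a number $\omega\ge\max\{1,\mathbb E h(Z)\}$, where $Z\sim\mathcal N(0,I)$. One can always take $\omega=\sqrt d$. For a finite set with at least two points, or its convex hull, one can take $\omega=\sqrt{2\log|\mathcal K|}$, where $|\mathcal K|$ counts the points.

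Gains $g_1,\dots,g_T$ of norm at most one are fixed in advance. At round $t$ the learner plays $x_t\in\mathcal K$ and then observes $g_t$. Its regret is
$$R_T=h\Big(\sum_t g_t\Big)-\sum_t\langle g_t,x_t\rangle .$$
For a step size $\eta$, set $\theta_t=\eta\sum_{s<t}g_s$. Throughout, $C$ and $c$ denote absolute constants unless defined otherwise, and $\tilde O$ hides powers of $\log T$. The following bound is standard.

**Proposition 2.1 (Potential bound).** *Suppose that $\Psi(0)\le\omega$, that $\Psi\ge h-A$, and that*
$$\Psi(\theta+\Delta)\le\Psi(\theta)+\langle\nabla\Psi(\theta),\Delta\rangle+\tfrac L2|\Delta|^2\quad\text{for all }\theta,\Delta .$$
*Then the points $\nabla\Psi(\theta_t)$ have regret at most $(\omega+A)/\eta+\eta LT/2$ on every gain sequence.*

FTPL plays $v(\theta_t+Z)$. Its mean is the gradient of $\Phi(\theta)=\mathbb E h(\theta+Z)$, whose Hessian $\mathbb E[v(\theta+Z)Z^\top]$ has norm at most one. Taking $A=0$ and $L=1$ gives regret $\sqrt{2\omega T}$.

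## 3. Tilted Perturbations

### 3.1. The tilted leader

For $\beta\ge0$, define
$$\pi_{\theta,\beta}(dy)\propto\exp\big(-\tfrac12|y-\theta|^2-\beta h(y)\big)\,dy .$$
FTPL corresponds to $\beta=0$.

**Proposition 3.1 (Tilted leader).** *Let $\beta>0$. If $x_t=v(Y_t)$ with $Y_t\sim\pi_{\theta_t,\beta}$, then*
$$\mathbb E R_T\le\frac{\omega}{\eta}+\frac{\beta}{2\eta}+\frac{\eta T}{2\beta}.\tag{1}$$

The tilt divides the stability term by $\beta$ and leaves the width term unchanged.

### 3.2. Implementation issues

The parameter $\theta_t$ needs at least $1/\eta$ rounds to move by one unit. One set of samples can therefore serve for about that many rounds, and the next set must be computed in the meantime.

The sampler of Gopi et al. (2022) for Lipschitz potentials uses $\tilde O(\beta^2)$ queries. This suggests $1/\eta\approx\beta^2$ and a term $\omega^{3/5}T^{2/5}$ in (1). However, the previous samples provide a warm start. We use it to reduce the cost to $\tilde O(\beta)$.

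### 3.3. Sampling via reflections in the epigraph

Fix $\beta\ge1$ and an integer $\ell\ge2$, and set
$$a=2\ell,\qquad N=72\ell^2,\qquad\Lambda=9\beta\sqrt\ell .$$
For $z=(y,s)\in\mathbb R^{d+1}$, let $\gamma(z)=s-h(y)$. On $\Omega=\{\gamma>0\}$, define
$$U_0(z)=\tfrac12|y-\theta|^2+\beta s,\qquad\chi(z)=-a\log\gamma(z),\qquad\mu\propto e^{-U_0-\chi}.$$
Under $\mu$, the variables $y\sim\pi_{\theta,\beta}$ and $\beta\gamma\sim\mathrm{Gamma}(a+1,1)$ are independent.

The Hamiltonian flow $\dot z=p$, $\dot p=-\nabla U_0(z)$ is explicit and needs no oracle call. We account for the barrier $\chi$ by reflecting the momentum. Set
$$b(z)=\frac{a}{\gamma(z)}\,(v(y),-1),\qquad\lambda(z,p)=\langle b(z),p\rangle_+ ,$$
so that $b=\nabla\chi$ almost everywhere.

**Algorithm 1.** `REFLECT`$(y;\theta,\beta)$

1. Draw $G\sim\mathrm{Gamma}(a+1,1)$ and set $s=h(y)+G/\beta$.
2. Repeat $N$ times:
   - Draw $p\sim\mathcal N(0,I_{d+1})$ and follow the flow for an $\mathrm{Exp}(1)$ duration.
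   - Meanwhile, call the oracle at each ring of a Poisson clock of rate $\Lambda$. With probability $\min\{1,\lambda/\Lambda\}$, replace $p$ by $p-2\langle b,p\rangle b/|b|^2$.
3. Return $y$ and $v(y)$. Jump directly to this step if a ring finds $\gamma\le0$, or after $\lceil4N\Lambda\rceil$ rings.

**Proposition 3.2 (Warm-start sampling).** *Algorithm 1 makes at most $B=\lceil4N\Lambda\rceil+2=\Theta(\beta\ell^{5/2})$ calls. Let $\pi=\pi_{\theta,\beta}$. If the input has law $\nu$ with $\|d\nu/d\pi\|_{L^2(\pi)}\le e^4$, then the law of the output is within $C\sqrt\beta\,e^{-\ell/2}$ of $\pi$ in total variation.*

Frequent reflections usually slow a sampler down. Here the logarithmic barrier satisfies $\nabla^2\chi\succeq bb^\top/a$. Reflections thus occur only in directions where the target is already tightly confined.

### 3.4. Drafting and verification

The density ratio $d\pi_{\theta+\Delta,\beta}/d\pi_{\theta,\beta}$ is proportional to $e^{\langle\Delta,y\rangle}$, which does not involve $h$. Given drafts $Y^0,\dots,Y^{8\ell}$, the procedure `VERIFY`$(\Delta)$ scans $i=1,\dots,8\ell$ and accepts $Y^i$ with probability
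$$\min\{1,\exp(\langle\Delta,Y^i-Y^0\rangle-1)\}.$$
It returns the first accepted draft, or $Y^0$ if there is none.

**Lemma 3.3 (Verification).** *If the drafts are i.i.d. from $\pi_{\theta,\beta}$ and $|\Delta|\le1/(3\sqrt\ell)$, then the law of the output is within $Ce^{-\ell/2}$ of $\pi_{\theta+\Delta,\beta}$ in total variation.*

Our learner calls the oracle once every $m$ rounds, starting before the first play. The case $m=1$ is the usual model.

**Algorithm 2.** Tilted leader, with integers $m,\beta\ge1$

1. Set $\ell=\lceil6\log T\rceil$, $n=m(8\ell+1)B$ and $\eta=1/(6n\sqrt\ell)$. Draw $8\ell+1$ independent drafts from $\mathcal N(0,I)$.
2. Split time into windows of $n$ rounds. Let $\vartheta_j$ be the value of $\theta_t$ at the start of window $j$.
3. During window $j$, prepare new drafts by applying `REFLECT`$(\cdot\,;\vartheta_j,\min\{j,\beta\})$ independently to each current draft. They become the current drafts when the window ends.
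4. In windows $j\le\beta$, play any stored oracle answer. At round $t$ of a window $j>\beta$, select a current draft $Y$ by `VERIFY`$(\theta_t-\vartheta_{j-1})$ and play the stored action $v(Y)$.

## 4. Theoretical analysis

### 4.1. Regret bound

**Theorem 4.1 (One call per round).** *Let $T\ge2$ and $\tilde m=m\ell^4$. Run Algorithm 2 with*
$$\beta=\max\Big\{1,\Big\lfloor\min\big\{(T/(\tilde m^2\omega))^{1/3},\,(T/\tilde m^2)^{1/4}\big\}\Big\rfloor\Big\}.$$
*Then, for every $\mathcal K$ and every fixed gain sequence,*
$$\mathbb E R_T\le C\Big(\sqrt T+(\tilde m\,\omega^2T)^{1/3}+\tilde m\,\omega\Big).$$
*In particular, $m=1$ gives $\mathbb E R_T=\tilde O(\sqrt T+(\omega^2T)^{1/3})$. The memory and the amortized arithmetic per round are $O(d\log T)$.*

The algorithm only plays oracle answers, so $\mathcal K$ need not be convex. Choosing $m=\lfloor\sqrt T/(\omega^2\ell^4)\rfloor$ gives the following consequence.

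**Corollary 4.2 (Optimal regret).** *If $\omega^2\ell^4\le\sqrt T$, then expected regret $O(\sqrt T)$ is achieved with at most one call per round and $O(\omega^2\sqrt T\log^4T)$ calls in total.*

For large $T$, this covers every set of at most $\exp(c\sqrt T/\log^4T)$ actions, in any dimension.

### 4.2. Lower bound

A *batch* is a list of queries that are all chosen before any of them is answered. A single call is a batch of size one.

**Theorem 4.3 (Lower bound).** *Let $P\ge T\ge16$. Consider a randomized learner that submits one batch of at most $P$ queries before each round. Suppose that it almost surely plays in $\mathcal K$, for every compact convex $\mathcal K$ in the unit ball of $\mathbb R^d$ and every oracle. Then some such set, oracle and fixed gain sequence force*
$$\mathbb E R_T\ge c\,\min\Big\{T^{3/4},\ \sqrt T+(dT/\log P)^{1/4}\Big\}.$$

## 5. Online Learning with Parallel Oracle Calls

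With batches, the learner can average many answers and play an accurate estimate of a mean action. This lets it handle nonlinear losses and adaptive adversaries.

**Theorem 5.1 (One batch per round).** *Let $\mathcal K$ be convex. With one batch of $\mathrm{poly}(T)$ calls and one subgradient per round, a learner achieves expected regret*
$$\tilde O\Big(\min\big\{T^{3/4},\ \sqrt T+\omega^{1/2}T^{1/4}\big\}\Big)$$
*against adaptively chosen convex losses with subgradients of norm at most one.*

Taking $\omega=\sqrt d$ matches Theorem 4.3. Taking $d=\lfloor\omega^2\rfloor$ in Theorem 4.3 shows that the dependence on the width is also optimal. Up to logarithms, one batch per round therefore recovers the regret of projections exactly when $d\lesssim T$. It is no better than a single call once $d\gtrsim T^2$.

## 6. Related works

**Projection-free online learning.** The potential view of FTPL is due to Abernethy et al. (2014), and keeping a perturbed leader for many rounds goes back to Kalai & Vempala (2005). Hazan & Minasyan (2020) average FTPL samples to obtain regret $O(\sqrt d\,T^{2/3})$ for smooth losses. Our lower bound uses a chain of gradually revealed vertices, as in Weibel et al. (2026). It hides the chain from parallel queries by adapting Nemirovski (1994) and the wall construction of Bubeck et al. (2019).

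**Sampling.** The law $\pi_{\theta,\beta}$ is the restricted Gaussian distribution of Lee et al. (2021). Its log-partition function is the local entropy of Chaudhari et al. (2017). Algorithm 1 is a bouncy particle sampler with a Hamiltonian reference flow (Bouchard-Côté et al., 2018; Bierkens et al., 2020), run on an epigraph as in Kook & Vempala (2025).

The analysis uses a standard hypocoercivity test function together with Bochner's formula (Dolbeault et al., 2015; Andrieu et al., 2021; Lu & Wang, 2022). What we add is the barrier, whose curvature absorbs the reflection term. Yuan et al. (2026) also use reflections to accelerate log-concave sampling. Proposition 3.2 is a tool here, and our claims of novelty concern the regret bounds.

**Reusing Gaussian samples.** Checking drafts made at frozen parameters through a Gaussian likelihood ratio appears in speculative sampling for diffusions (De Bortoli et al., 2025). Theorem 5.1 uses the reweighted gradients of Carmon et al. (2023) and the ball acceleration rate of Carmon et al. (2020). We reprove the version of that rate that we need.

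## 7. Discussion

For linear gains, the rate $\sqrt{\omega T}$ is not a limit of the one-call model, and the $T^{3/4}$ barrier does not begin at $d\approx T$. For the one-batch model, we have determined the minimax regret up to logarithms.

We have not determined the one-call minimax regret for widths above $T^{1/4}$. In terms of dimension, the excess term lies between $(dT)^{1/4}$ and $(dT)^{1/3}$. Theorem 4.1 also requires linear gains and an oblivious adversary, since drafts are reused across rounds. Finally, we assume an exact oracle and real arithmetic, and we have not optimized constants or logarithms.

## Organization of the Supplementary Material

Appendix A proves Theorem 4.1, assuming Proposition 3.2. Appendix B proves that proposition. The lower bound is in Appendix C and the parallel learner is in Appendix D.

## A. Proofs of the Main Results

### A.1. Proof of Proposition 2.1

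Sum the smoothness inequality along $\theta_1=0,\dots,\theta_{T+1}$ to get
$$\eta\,h\Big(\sum_tg_t\Big)-A\le\Psi(\theta_{T+1})\le\omega+\eta\sum_t\langle g_t,\nabla\Psi(\theta_t)\rangle+\tfrac12LT\eta^2 .$$
Dividing by $\eta$ gives the claim. ∎

### A.2. Proof of Proposition 3.1

Let $F(\theta)=-\beta^{-1}\log\mathbb E\,e^{-\beta h(\theta+Z)}$. Since $h$ is Lipschitz and $\nabla h=v$ almost everywhere, we have $\nabla F(\theta)=\mathbb E_{\pi_{\theta,\beta}}v(Y)$. We check the hypotheses of Proposition 2.1.

Jensen's inequality gives $F(0)\le\mathbb E h(Z)\le\omega$. The bound $h(\theta+Z)\ge h(\theta)+\langle Z,v(\theta)\rangle$ gives $F\ge h-\beta/2$. Finally,
$$F(\theta)=\frac{|\theta|^2}{2\beta}-\frac1\beta\log\int e^{\langle\theta,y\rangle-|y|^2/2-\beta h(y)}\,dy+\text{const}.$$
The logarithm of the integral is convex in $\theta$, so the smoothness inequality holds with $L=1/\beta$. ∎

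### A.3. Proof of Lemma 3.3

Each $\pi=\pi_{\theta,\beta}$ is $1$-strongly log-concave. Hence its Poincaré constant is at most one, and $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{L^2/2}$ for every $L$-Lipschitz $f$ (Bakry et al., 2014).

The density of $\pi_{\theta',\beta'}$ with respect to $\pi$ is $e^f/\mathbb E_\pi e^f$, where $f$ has Lipschitz constant $L\le|\theta-\theta'|+|\beta-\beta'|$. Applying the bound above to $2f$, and Jensen's inequality to the denominator, gives
$$\|d\pi_{\theta',\beta'}/d\pi\|_{L^2(\pi)}\le e^{L^2}.\tag{2}$$

Let $S=\{y:|\langle\Delta,y-\mathbb E_\pi Y\rangle|\le\frac12\}$. Then $\pi(S^c)\le2e^{-1/(8|\Delta|^2)}\le2e^{-\ell}$. Conditioning all drafts to lie in $S$ changes their joint law by at most $2(8\ell+1)e^{-\ell}$.

After this conditioning, and given $Y^0$, the acceptance probability lies in $[e^{-2},1]$ and is proportional to $e^{\langle\Delta,Y^i\rangle}$. The first accepted draft therefore has law $\pi_{\theta+\Delta,\beta}(\cdot\mid S)$. All drafts are rejected with probability at most $(1-e^{-2})^{8\ell}\le e^{-\ell}$.

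By (2) and the Cauchy–Schwarz inequality, $\pi_{\theta+\Delta,\beta}(S^c)\le Ce^{-\ell/2}$. Adding the three errors proves the lemma. ∎

### A.4. Proof of Theorem 4.1

A window allows $(8\ell+1)B$ calls, which suffices for step 3.

Let $\pi^j=\pi_{\vartheta_j,\min\{j,\beta\}}$ and $\pi^0=\mathcal N(0,I)$. These laws are deterministic because the gains are fixed, so the drafts evolve independently. Since $|\vartheta_j-\vartheta_{j-1}|\le n\eta\le1$, inequality (2) gives $\|d\pi^{j-1}/d\pi^j\|_{L^2(\pi^j)}\le e^4$.

Markov kernels contract total variation. By Proposition 3.2 and induction, each draft is therefore within $Cj\sqrt\beta\,e^{-\ell/2}$ of $\pi^j$ at the end of window $j$.

At round $t$ of a window $j>\beta$, we have $|\theta_t-\vartheta_{j-1}|\le2n\eta=1/(3\sqrt\ell)$. By Lemma 3.3, the selected draft is within
$$C\ell\,T^{3/2}e^{-\ell/2}=O(1/T)$$
of $\pi_{\theta_t,\beta}$. These errors add $O(1)$ to (1). The first $\beta$ windows add at most $2\beta n\le\beta/\eta$. Since $1/\eta=\Theta(\tilde m\beta)$, we obtain
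$$\mathbb E R_T\le C\Big(\tilde m\omega\beta+\tilde m\beta^2+\frac{T}{\tilde m\beta^2}\Big).$$

If $\tilde m^2\omega>T$, then $\beta=1$ and each term is at most $\tilde m\omega$.

Otherwise, $\beta$ is within a factor of two of the minimum that defines it. The first term is at most $(\tilde m\omega^2T)^{1/3}$ and the second is at most $\sqrt T$. The third is at most four times the larger of these two bounds.

For the statement with $m=1$, note that $\omega\le(\omega^2T)^{1/3}$ when $\omega\le T$. When $\omega>T$, the trivial bound $R_T\le2T$ suffices.

Each flow segment or reflection costs $O(d)$ operations, and each verification costs $O(d\ell)$. ∎

## B. Analysis of the sampler

We first study the *ideal process* $X_t=(z_t,p_t)$, which follows the flow and reflects at rate $\lambda$ without any cap. Let $\bar\mu=\mu\otimes\mathcal N(0,I)$. Norms $\|\cdot\|$ and inner products of functions are taken in $L^2(\bar\mu)$.

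### B.1. Invariance

**Lemma B.1 (Time reversal).** *Started from $\bar\mu$, the ideal process stays in $\Omega$, has finitely many reflections on bounded intervals, and is stationary. Moreover, $(z_0,z_t)$ and $(z_t,z_0)$ have the same law.*

*Proof.* Kill the process if it reaches $\partial\Omega$ or if reflections accumulate. The flow and the reflection map both preserve Lebesgue measure and $H=U_0+|p|^2/2$. On the event of survival until $t$, the initial state and the reflection times $t_1<\dots<t_k$ have density proportional to
$$\exp\Big(-H(X_0)-\chi(z_0)-\int_0^t\lambda(z_u,p_u)\,du\Big)\prod_{i=1}^k\lambda(z_{t_i},p_{t_i-}).\tag{3}$$
The reversed path $(z_{t-u},-p_{t-u})$ is a path of the same kind. Reversal preserves Lebesgue measure on initial states and reflection times.

Reversal also preserves (3). A reflection flips the sign of $\langle b,p\rangle$, so the product is unchanged. Moreover,
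$$\int_0^t\big(\lambda(z_u,p_u)-\lambda(z_u,-p_u)\big)\,du=\int_0^t\langle b(z_u),p_u\rangle\,du=\chi(z_t)-\chi(z_0).\tag{4}$$
The chain rule used in (4) is valid for nonsmooth $h$. Indeed, $r\mapsto h(y_r)-\langle v(y_u),y_r\rangle$ is minimized at $r=u$, so $\frac{d}{du}h(y_u)=\langle v(y_u),\dot y_u\rangle$ wherever both derivatives exist.

It follows that the law of $X_t$ on the survival event is dominated by $\bar\mu$. The integral of $\lambda$, up to time $t$ or the killing time, thus has expectation at most $t\,\mathbb E_{\bar\mu}\lambda<\infty$. This rules out accumulation of reflections. By (4), reaching $\partial\Omega$ would make that integral infinite, so it is ruled out too. The process therefore survives almost surely, and the remaining claims follow from the reversal symmetry. ∎

### B.2. Elliptic estimates

Let $U=U_0+\chi$. For $\psi\in C_c^\infty(\Omega)$, define $\mathcal L\psi=\operatorname{tr}\nabla^2\psi-\langle\nabla U,\nabla\psi\rangle$. Hessians are measured in the Frobenius norm.

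**Lemma B.2 (Control of derivatives).** *For every $\psi\in C_c^\infty(\Omega)$,*
$$\|\nabla\psi\|^2\le(4a+6)\|\mathcal L\psi\|^2,\qquad\|\nabla^2\psi\|^2+\tfrac1a\|\langle b,\nabla\psi\rangle\|^2\le\|\mathcal L\psi\|^2 .$$

*Proof.* The variable $\beta\gamma$ is a sum of $a+1$ independent standard exponentials, each with Poincaré constant $4$. Tensorize in the coordinates $(y,\gamma)$ and use $\beta\ge1$:
$$\operatorname{Var}_\mu\psi\le\|\nabla_y\psi+v\,\partial_s\psi\|^2+4(a+1)\|\partial_s\psi\|^2\le(4a+6)\|\nabla\psi\|^2 .$$
Integration by parts gives $\|\nabla\psi\|^2\le(\operatorname{Var}_\mu\psi)^{1/2}\|\mathcal L\psi\|$. The first bound follows.

If $h$ is smooth, Bochner's formula reads
$$\|\mathcal L\psi\|^2=\|\nabla^2\psi\|^2+\mathbb E_\mu\langle\nabla\psi,\nabla^2U\,\nabla\psi\rangle .$$
Since $U_0$ is convex and $\gamma$ is concave,
$$\nabla^2U\succeq\nabla^2\chi=\frac{bb^\top}{a}-\frac a\gamma\nabla^2\gamma\succeq\frac{bb^\top}{a},$$
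which gives the second bound.

For general $h$, mollify it. The mollifications are convex and $1$-Lipschitz, they converge uniformly, and their gradients converge almost everywhere. As $\gamma$ is bounded below on the support of $\psi$, the inequality passes to the limit. ∎

**Lemma B.3 (Dense range).** *The functions $\mathcal L\psi$, for $\psi\in C_c^\infty(\Omega)$, are dense in the mean-zero subspace of $L^2(\mu)$.*

*Proof.* These functions have mean zero. Let $\varphi\in L^2(\mu)$ be orthogonal to all of them. We show that $\varphi$ is constant.

The function $u=\varphi e^{-U}$ has distributional Laplacian $-\operatorname{div}(u\nabla U)\in H^{-1}_{\rm loc}(\Omega)$. By interior regularity, $u\in H^1_{\rm loc}$. Since $U$ is locally Lipschitz, $\varphi\in H^1_{\rm loc}$ as well. Thus $\int\langle\nabla\varphi,\nabla\psi\rangle\,d\mu=0$ for every compactly supported $\psi\in H^1(\Omega)$.

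Let $J(r)=\sqrt{1+r^2}$ and take $\psi=\zeta J'(\varphi)$, where $0\le\zeta\in C_c^\infty(\Omega)$. This gives
$$\int\zeta\,J''(\varphi)|\nabla\varphi|^2\,d\mu=\int J(\varphi)\,\mathcal L\zeta\,d\mu\le\|J(\varphi)\|\,\|\mathcal L\zeta\|.\tag{5}$$
We now construct cutoffs $\zeta\to1$ with $\|\mathcal L\zeta\|\to0$.

Let $\zeta_\varepsilon$ be the mollification of $\mathbf 1\{\gamma>3\varepsilon\}$ at radius $\varepsilon$. Its derivatives vanish outside $\{\varepsilon\le\gamma\le5\varepsilon\}$, a set of measure $O(\varepsilon^{a+1})$. On that set, $|\mathcal L\zeta_\varepsilon|=O(\varepsilon^{-2}(1+|y|))$, with constants independent of $\varepsilon$. Since $y$ and $\gamma$ are independent and $a\ge4$, we get $\|\mathcal L\zeta_\varepsilon\|^2=O(\varepsilon^{a-3})\to0$.

To obtain compact support, multiply by a smooth cutoff at radius $R$. Because $\nabla U\in L^2(\mu)$, the additional terms vanish in $L^2(\mu)$ as $R\to\infty$. Fatou's lemma in (5) now gives $\nabla\varphi=0$ on the connected set $\Omega$. ∎

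### B.3. Spectral gap

Let $M$ be the kernel on $\Omega$ that draws a Gaussian momentum, runs the ideal process for an $\mathrm{Exp}(1)$ duration, and returns the position.

**Lemma B.4 (Spectral gap).** *The operator $M$ is self-adjoint and positive semidefinite on $L^2(\mu)$, with spectral gap at least $1/(36a)$.*

*Proof.* Self-adjointness follows from Lemma B.1. By stationarity and right-continuity of paths, the ideal process defines a strongly continuous contraction semigroup on $L^2(\bar\mu)$. Let $\mathcal A$ be its generator and $\mathcal R=(I-\mathcal A)^{-1}$.

Take a mean-zero function $\varphi$ of the position, and put $f=\mathcal R^*\varphi$. Dissipativity of $\mathcal A^*$ gives
$$\langle\varphi,M\varphi\rangle=\langle\varphi,f\rangle=\langle f-\mathcal A^*f,f\rangle\ge\|f\|^2 .$$
Hence $M$ is positive semidefinite, and
$$\|\varphi-f\|^2\le\|\varphi\|^2-\langle\varphi,M\varphi\rangle.\tag{6}$$

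For $\psi\in C_c^\infty(\Omega)$, let $w(z,p)=\langle p,\nabla\psi(z)\rangle$ and $\xi=\langle b,p\rangle/|b|$. Dynkin's formula shows that $w$ is in the domain of $\mathcal A$, with
$$\mathcal Aw=\langle p,\nabla^2\psi\,p\rangle-\langle\nabla U_0,\nabla\psi\rangle-2\xi_+^2\langle b,\nabla\psi\rangle .$$
Integrability holds because every term is compactly supported in $z$ and has polynomial growth in $p$.

Given $z$, the variable $2\xi_+^2$ has mean $1$ and variance $5$. The quadratic form has mean $\operatorname{tr}\nabla^2\psi$ and variance $2|\nabla^2\psi|^2$. Thus $\mathbb E[\mathcal Aw\mid z]=\mathcal L\psi$. By Lemma B.2 and $a\ge4$,
$$\begin{aligned}\|\mathcal Aw-w\|&\le\|\mathcal L\psi\|+\sqrt2\,\|\nabla^2\psi\|+\sqrt5\,\|\langle b,\nabla\psi\rangle\|+\|\nabla\psi\|\\&\le\big(1+\sqrt{5a+2}+\sqrt{4a+6}\big)\|\mathcal L\psi\|\le6\sqrt a\,\|\mathcal L\psi\|.\end{aligned}$$

Since $w$ is odd in $p$, we have $\langle f,\mathcal Aw-w\rangle=-\langle\varphi,w\rangle=0$. Therefore
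$$\langle\varphi,\mathcal L\psi\rangle=\langle\varphi-f,\mathcal Aw-w\rangle\le6\sqrt a\,\|\varphi-f\|\,\|\mathcal L\psi\|.$$
Lemma B.3 yields $\|\varphi\|\le6\sqrt a\,\|\varphi-f\|$. Combining this with (6) proves the claim. ∎

### B.4. Proof of Proposition 3.2

After step 1, the density of $z$ with respect to $\mu$ has norm at most $e^4$. By Lemma B.4, $N=36a\ell$ steps of $M$ bring its law within $e^{4-\ell}$ of $\mu$. It remains to compare the algorithm with this ideal run.

Drive both by a unit-intensity Poisson process of points $(t,u)\in\mathbb R_+^2$. The ideal process reflects when $u\le\lambda(X_{t-})$. The algorithm applies the same rule but sees only the points with $u\le\Lambda$. Apart from the cap on rings, they agree unless some point satisfies $\Lambda<u\le\lambda(X_{t-})$.

Under $\bar\mu$, we have $\lambda\le\sqrt2\,\beta a|\xi|/G$, where $G=\beta\gamma$ is independent of the standard normal $\xi$. Moreover,
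$$\mathbb E|\xi|^\ell\le\ell^{\ell/2},\qquad\mathbb E\,G^{-\ell}=\frac1{a(a-1)\cdots(a-\ell+1)}\le\ell^{-\ell}.$$
Thus $(\mathbb E\lambda^\ell)^{1/\ell}\le\Lambda/3$, and
$$\mathbb E(\lambda-\Lambda)_+\le\Lambda^{1-\ell}\,\mathbb E\lambda^\ell\le\Lambda3^{-\ell}.$$
From stationarity, the disagreement probability is at most $N\Lambda3^{-\ell}$. From the given input, the Cauchy–Schwarz inequality bounds it by $e^4(N\Lambda3^{-\ell})^{1/2}\le C\sqrt\beta\,e^{-\ell/2}$.

Finally, the total duration exceeds $2N$ with probability at most $(2/e)^N$. The clock rings at least $4N\Lambda$ times by time $2N$ with probability at most $(e/4)^{2N\Lambda}$. Both bounds are below $e^{-\ell}$. ∎

## C. Proof of Theorem 4.3

Random signs on a segment force regret $\Omega(\sqrt T)$. We may therefore assume that $d\ge180\,T\log P$. Set
$$\kappa=T^{-1/2},\qquad\delta=\sqrt{20\log P/d}\le\kappa/3,\qquad\rho=\min\{1,1/(3\delta T)\}\ge\kappa .$$

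**The sets.** Let $e_1,\dots,e_T$ be a uniformly random orthonormal frame. Define
$$u_i=\rho e_i-\kappa\sum_{j<i}e_j\quad(i\le T),\qquad u_{T+1}=-\kappa\sum_{j\le T}e_j,\qquad r_i=3\rho\delta(T+1-i)\le1 .$$
Define also
$$W_t=\{w:|w|\le1,\ |\langle w,e_j\rangle|\le\delta\text{ for all }j<t\},\qquad W=W_{T+1},$$
$$\mathcal K_k=\operatorname{conv}\bigcup_{i\le k}(u_i+r_iW).$$
These sets have radius at most $3$, and we rescale them at the end.

On a query $y$, the oracle for $\mathcal K_k$ finds the minimum-norm maximizer $w$ of $\langle y,\cdot\rangle$ over $W$. It returns the best point $u_i+r_iw$ with $i\le k$, breaking ties toward the smallest $i$. The hard instance is $\mathcal K_{T+1}$.

**The gains.** Let $q=\rho/(\rho+\kappa)$ and $\varepsilon=\sqrt{2\rho\kappa}$. Set
$$g_t=-\frac{\varepsilon}{\rho+\kappa}\sum_{j\le t}q^{t-j}e_j .$$
Then $|g_t|^2\le\varepsilon^2/(2\rho\kappa+\kappa^2)\le1$. For $i\le t$, summing a geometric series gives
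$$\langle g_t,u_{T+1}-u_i\rangle=\varepsilon q^{t-i+1}+\varepsilon(1-q^{t-i+1})=\varepsilon .$$
For $w\in W$, we have $\langle g_t,w\rangle\le\delta\varepsilon/\kappa\le\varepsilon/3$. Hence
$$\langle g_t,u_{T+1}-x\rangle\ge2\varepsilon/3\qquad\text{for all }x\in\mathcal K_t.\tag{7}$$

**A reference run.** Consider the run in which batch $t$ is answered by the rule for $\mathcal K_t$, with $W_t$ in place of $W$. These answers and $g_t$ use only $e_1,\dots,e_t$. The queries of batch $t$ therefore depend only on $e_1,\dots,e_{t-1}$ and the learner's seed.

For such a query $y$, let $y_\perp$ be its component orthogonal to $e_1,\dots,e_{t-1}$. Let $E$ be the event that, for every $t$ and every query in batch $t$,
$$|\langle y,e_j\rangle|\le\delta|y_\perp|\qquad\text{for all }j\ge t .$$
Conditionally on the past, each such $e_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Concentration on the sphere gives
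$$\mathbb P(E^c)\le2T^2P\,e^{-d\delta^2/4}\le2/T^2 .$$

**Agreement with the true oracles.** Work on $E$ and fix a query $y$ in batch $t$. Consider the minimum-norm maximizer over $W_t$. Its component orthogonal to $e_1,\dots,e_{t-1}$ is a multiple of $y_\perp$ of norm at most one. It therefore lies in $W$, and it is also the minimum-norm maximizer $w$ over $W$.

If $y_\perp\ne0$, then $y_\perp/|y_\perp|\in W$. So in all cases $\langle y,w\rangle\ge|y_\perp|$. For $i>t$, it follows that
$$\langle y,u_i-u_t\rangle\le\delta|y_\perp|\big(\kappa(i-t)+2\rho\big)\le(r_t-r_i)\langle y,w\rangle .$$
No index above $t$ is selected. The reference answer is thus the true answer for every $\mathcal K_k$ with $k\ge t$.

By induction, on $E$ the runs on $\mathcal K_{T+1}$ and on $\mathcal K_t$ agree up to and including the play $x_t$. Feasibility on $\mathcal K_t$ forces $x_t\in\mathcal K_t$ almost surely on $E$.

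Rescale the sets by $1/3$. By (7),
$$\mathbb E R_T\ge\Big(1-\frac2{T^2}\Big)\frac{2\varepsilon T}9-\frac4T\ge c\,T^{3/4}\sqrt\rho ,$$
where we used $\varepsilon T\ge\sqrt{2T}$ and $T\ge16$. Substituting $\rho$ gives the stated bound. It holds on average over frames, hence for some fixed frame. ∎

## D. Proof of Theorem 5.1

For $\omega>T$, use online Frank–Wolfe, whose regret is $O(T^{3/4})$ with one call and one subgradient per round (Hazan & Kale, 2012). Assume from now on that $\omega\le T$. With $\Phi$ as in Section 2, define
$$f_\theta(y)=\Phi(y)+\frac{|y-\theta|^2}{2\omega},\qquad y(\theta)=\arg\min f_\theta,\qquad\Psi(\theta)=\min f_\theta .$$
The function $f_\theta$ is $2$-smooth and $(1/\omega)$-strongly convex. The Moreau envelope $\Psi$ has the $(1/\omega)$-Lipschitz gradient $\nabla\Psi(\theta)=\nabla\Phi(y(\theta))\in\mathcal K$. It also satisfies $\Psi(0)\le\omega$ and $\Psi\ge h-\omega/2$.

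**Lemma D.1 (Parallel minimization).** *Let $1\le D\le T^2$, and suppose that $|\nabla f_\theta(y_0)|\le D/\omega$. With probability at least $1-T^{-3}$, a point within $T^{-3}$ of $y(\theta)$ can be found from $y_0$ using $\tilde O(D^{2/3})$ batches of size $\mathrm{poly}(T)$.*

*Proof.* Write $f=f_\theta$ and $y^*=y(\theta)$. Set $\alpha=D^{-2/3}$ and $\tau=(1+2\alpha)/(\omega\alpha^2)$. For a center $\bar y$, let $Q=f+\frac\tau2|\cdot-\bar y|^2$. The estimates below keep all points within $\mathrm{poly}(T)$ of $\theta$.

*One batch minimizes $Q$ over a unit ball.* For a ball centered at $x$, query $v(x+Z_i)$ for independent Gaussians $Z_1,\dots,Z_P$. For $|\Delta|\le1$, the vector
$$v(x+Z_i)\exp\big(\langle Z_i,\Delta\rangle-|\Delta|^2/2\big)$$
has mean $\nabla\Phi(x+\Delta)$ and second moment at most $e$. Projected stochastic gradient descent, using one sample per step, thus has expected error $\mathrm{poly}(T)/\sqrt P$. By strong convexity and Markov's inequality, a polynomial $P$ locates the constrained minimizer within $\delta=T^{-C}$, except with probability $\delta$. The constant $C$ can be taken as large as needed.

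*Iterating minimizes $Q$ globally.* Let $x^*$ minimize $Q$, and set $s=|x^*-\bar y|$. Starting from $\bar y$, repeatedly move to the minimizer over the unit ball around the current point. Stop at the first move of length at most $1/2$. The constrained minimizer is then interior, so it equals $x^*$.

An exact move $x\to x_+$ satisfies $\langle x_+-x,x^*-x_+\rangle\ge0$ by the optimality conditions, so it does not increase the distance to $x^*$. By convexity, it multiplies $Q-\min Q$ by at most $1-1/\max\{1,s\}$. Inexactness adds $\delta$ to the distance and $\mathrm{poly}(T)\delta$ to the gap. By strong convexity, the procedure stops after $O((1+s)\log T)$ batches, within $\delta$ of $x^*$.

*Acceleration.* Start from $y=z=y_0$ and iterate the implicit update
$$y'-y=\alpha(z'-y'),\qquad z'-z=\alpha\big(y'-z'-\omega\nabla f(y')\big).$$
Eliminating $z'$ shows that $y'$ minimizes $Q$ for $\bar y=((1+\alpha)y+\alpha z)/(1+2\alpha)$. In particular, $s=|\nabla f(y')|/\tau\le\alpha^2\omega|\nabla f(y')|$.

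Let $V=f(y)-f(y^*)+|z-y^*|^2/(2\omega)$. Initially, $V\le D^2/\omega$. Convexity gives
$$V'-V\le\langle\nabla f(y'),y'-y\rangle+\frac{\langle z'-y^*,z'-z\rangle}{\omega}-\frac{|z'-z|^2}{2\omega}.$$
Substitute the update, and use $\langle\nabla f(y'),y'-y^*\rangle\ge f(y')-f(y^*)+|y'-y^*|^2/(2\omega)$. This yields
$$V-(1+\alpha)V'\ge\frac{\alpha|y'-z'|^2+|z'-z|^2}{2\omega}\ge\frac{\alpha^2\omega}{4}|\nabla f(y')|^2 .$$
Computing $y'$ only within $\delta$ perturbs $z'$ by at most $2\delta/\alpha$, and hence $V'$ by $\mathrm{poly}(T)\delta$. This is negligible for large $C$.

Therefore $k=O(\alpha^{-1}\log T)$ iterations reach the required accuracy. Summing the last display gives $\sum_is_i^2=O(\alpha^2D^2)$. By the Cauchy–Schwarz inequality, the number of batches is
$$O(\log T)\sum_{i\le k}(1+s_i)=\tilde O\big(k+\alpha D\sqrt k\big)=\tilde O(D^{2/3}).\qquad∎$$

**The learner.** Let $g_t$ be minus the observed subgradient. By convexity, it suffices to bound the linear regret.

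Spend the first $\tilde O(\omega^{2/3})$ rounds computing $y(0)$, using Lemma D.1 with $y_0=0$ and $D=\omega$. Discard the gains of these rounds, and play any oracle answer until an estimate is available. Then use windows of length
$$n=\big\lceil C_1(1+\omega/\sqrt T)\log^{C_1}T\big\rceil,\qquad\eta=\omega/\sqrt{nT},$$
for a large constant $C_1$. We may assume that $n\le T$, since otherwise the claim is trivial.

In window $j$, freeze $\vartheta_j$ and compute $y(\vartheta_j)$ from the previous solution. Lemma D.1 applies with
$$D=1+n\eta\le(1+\omega/\sqrt T)\sqrt n ,$$
so fewer than $n$ batches suffice when $C_1$ is large. One more batch averages the oracle at Gaussian perturbations of the solution. Except with probability $T^{-3}$, this gives a point of $\mathcal K$ within $O(1/T)$ of $\nabla\Psi(\vartheta_j)$. Play that point throughout window $j+1$. If a computation does not finish in time, play any stored oracle answer.

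Each $\vartheta_j$ is fixed before the randomness of its window is drawn. Even against an adaptive adversary, all computations therefore succeed with probability $1-O(T^{-2})$. On this event, after the first window,
$$|x_t-\nabla\Psi(\theta_t)|\le2n\eta/\omega+O(1/T).$$
Proposition 2.1 holds for every gain sequence, so
$$\mathbb E R_T\le\frac{3\omega}{2\eta}+\frac{\eta T}{2\omega}+\frac{2n\eta T}{\omega}+2n+\tilde O(\omega^{2/3})=\tilde O\big(\sqrt T+\omega^{1/2}T^{1/4}\big).\qquad∎$$
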